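\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Conditional independence among max-stable laws:\\ a proof by a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papastathopoulos and Strokorb showed that, for a max-stable random vector with positive continuous density, two disjoint subvectors that are conditionally independent given all other components are independent. We derive this from the definition of max-stability and a union bound. For standard Fr\'echet margins, the bound shows that such a density $f$ and its distribution function $G$ satisfy $f(x/n)^{1/n}\to G(x)$, so that a factorization of $f$ passes to $G$. The same bound shows that the density assumption can be weakened to full support.
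\end{abstract}

\section{Introduction}\label{sec:intro}

Conditional independence allows a joint density to be split into factors of lower dimension, and graphical models are built on this fact \citep{daw79,lau96}. \citet{ps16} discovered that max-stable laws with a positive continuous density leave very little room for such structure. Their result is one reason why graphical models for extremes have been developed for threshold exceedances \citep{eh20} and for max-linear vectors \citep{aklt22}. This note gives a short and elementary proof of it.

Let $I$ be a set with $m$ elements and let $X=(X_i)_{i\in I}$ be a random vector with independent copies $X^{(1)},X^{(2)},\dots$. Maxima and inequalities of vectors are read componentwise. We call $X$ \emph{simple max-stable} if $\PP(X_i\le t)=\exp(-1/t)$ for $t>0$ and $i\in I$, and
\begin{align}\label{eq:maxstable}
\max(X^{(1)},\dots,X^{(n)})\stackrel{\mathcal D}{=}nX,\qquad n\ge 1.
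\end{align}
A density of $X$ is a Lebesgue density on $(0,\infty)^I$. For $N\subset I$ we put $X_N=(X_i)_{i\in N}$, and $\ci$ denotes independence or conditional independence. The next example, a rescaled part of Example~2 in \citet{ps16}, shows that max-stability alone does not turn conditional independence into independence.

\begin{example}\label{ex:chain}
Take independent standard Fr\'echet variables $Z_1,Z_2,Z_3$ and set $X_k=\max(Z_1,\dots,Z_k)/k$. The vector $(X_1,X_2,X_3)$ is simple max-stable. From $3X_3=\max(2X_2,Z_3)$ we get $X_1\ci X_3\mid X_2$, whereas $X_1\le 3X_3$ rules out $X_1\ci X_3$.
\end{example}

A positive continuous density excludes this behaviour.

\begin{theorem}[\citealp{ps16}]\label{thm:main}
Suppose that $X=(X_i)_{i\in I}$ is simple max-stable and has a positive continuous density. If $A,B\subset I$ are disjoint and non-empty and $X_A\ci X_B\mid X_{I\setminus(A\cup B)}$, then $X_A\ci X_B$.
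\end{theorem}

Our proof rests on the observation that the maximum in \eqref{eq:maxstable} is already attained by $m$ of the $n$ copies. A union bound then shows that the density $f$ and the distribution function $G$ of $X$ satisfy $f(x/n)^{1/n}\to G(x)$. Conditional independence is a multiplicative identity for $f$, so $G$ satisfies the same identity, and this gives independence. We add four comments.

(a) The only earlier proof we know is the original one; see \citet{ei21} and \citet{ehlr24} for later accounts of the result. That proof expresses conditional distribution functions by sums, over set partitions, of products of mixed partial derivatives of the marginal exponent functions. It uses the continuity and homogeneity of these derivatives to compare exponential with polynomial growth along rays towards the origin. We keep the idea of such a comparison, which is due to Papastathopoulos and Strokorb. Our proof of Theorem~\ref{thm:main} needs no derivatives, partitions or conditional distribution functions, and neither the spectral measure nor M\"obius inversion. Nor does it need continuous marginal densities, which for general laws are not guaranteed by a continuous joint density \citep[Section~2.1]{eis22}.

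(b) Splitting the law of a maximum according to the observations that attain it is a known device. \citet{st05} obtain an exact density formula in this way, as a sum over partitions; see also \citet[Section~3]{wad15}. We use instead a union bound over subsamples of a fixed size. This type of bound is familiar from sample compression \citep{lw86,fw95} and scenario optimization \citep{cc06}.

(c) The version for several subvectors, also due to \citet{ps16}, follows at once. We do not need the fact that pairwise independence implies joint independence for max-stable vectors.

\begin{corollary}\label{cor:several}
Let $X$ be as in Theorem~\ref{thm:main} and let $A_1,\dots,A_k\subset I$ be disjoint and non-empty. If $X_{A_1},\dots,X_{A_k}$ are conditionally independent given $X_{I\setminus(A_1\cup\dots\cup A_k)}$, then they are jointly independent.
\end{corollary}

(d) The union bound does not require a density, and this leads to an extension. Say that $X$ has \emph{full support} if every non-empty open subset of $(0,\infty)^I$ has positive probability under its law.

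\begin{theorem}\label{thm:support}
Theorem~\ref{thm:main} and Corollary~\ref{cor:several} remain true for every simple max-stable vector with full support, whether or not it has a density.
\end{theorem}

This covers, for instance, $X_i=\max(Z_0,Z_i)/2$, $i=1,\dots,m$, for independent standard Fr\'echet variables $Z_0,\dots,Z_m$ and $m\ge2$. That vector has full support, but no density, since its components coincide with positive probability. In Example~\ref{ex:chain}, by contrast, the law is confined to the cone $x_1\le 2x_2\le 3x_3$. Theorem~\ref{thm:support} is not used in the proof of Theorem~\ref{thm:main}.

Section~\ref{sec:prep} states the union bound and the limit formula. All proofs are in Section~\ref{sec:proofs}.

\section{Preparatory results on componentwise maxima}\label{sec:prep}

The first statement holds for arbitrary random vectors.

\begin{lemma}\label{lem:union}
Let $Y$ be a random vector with at most $m$ components and distribution function $F$, and let $P_n$ be the law of the maximum of $n$ independent copies of $Y$. For $n>m$ and every Borel set $S$,
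\begin{align*}
\int_S F^{n-m}\,\D P_m\;\le\;P_n(S)\;\le\;\binom nm\int_S F^{n-m}\,\D P_m .
\end{align*}
\end{lemma}

Now let $X$ be simple max-stable. Its distribution function $G$ is continuous because its margins are. It is positive on $(0,\infty)^I$ because $G(x)=G(nx)^n$ by \eqref{eq:maxstable} and $G(nx)\to1$. The two bounds in Lemma~\ref{lem:union} differ by a factor of at most $n^m$, which disappears in the limit when we take $n$-th roots.

\begin{proposition}\label{prop:limit}
If $X$ is simple max-stable with positive continuous density $f$, then
\begin{align*}
\lim_{n\to\infty}f(x/n)^{1/n}=G(x)\qquad\text{for all }x\in(0,\infty)^I .
\end{align*}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $M$ be the maximum of independent copies $Y^{(1)},\dots,Y^{(n)}$. For each $m$-element set $J\subset\{1,\dots,n\}$, put $M_J=\max_{j\in J}Y^{(j)}$. Then $M=M_J$ exactly when each of the other $n-m$ copies is at most $M_J$. Conditioning on $M_J$, which has law $P_m$, gives
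\begin{align*}
\PP(M\in S,\ M=M_J)=\int_S F^{n-m}\,\D P_m .
\end{align*}
The lower bound follows. Moreover, $M=M_J$ always holds for some $J$: pick one maximizing index for each component, and add further indices until there are $m$. Summing over $J$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Apply Lemma~\ref{lem:union} to $X$. By \eqref{eq:maxstable}, $P_n$ has the density $f_n(x)=n^{-m}f(x/n)$. Hence, for $n>m$,
\begin{align*}
G(x)^{n-m}f_m(x)\;\le\;n^{-m}f(x/n)\;\le\;n^m\,G(x)^{n-m}f_m(x)
\end{align*}
for almost all $x$, and by continuity for all $x\in(0,\infty)^I$. Since $f_m(x)>0$, the claim follows on taking $n$-th roots and letting $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C=I\setminus(A\cup B)$. If $C$ is empty, there is nothing to prove. Otherwise write points of $(0,\infty)^I$ as $(a,b,c)$, according to the blocks $A,B,C$. By conditional independence, $f(a,b,c)=g(a,c)\,h(b,c)$ almost everywhere, where $g$ is a density of $(X_A,X_C)$ and $h$ is a conditional density of $X_B$ given $X_C$. Therefore
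\begin{align*}
f(a,b,c)\,f(a',b',c)=f(a,b',c)\,f(a',b,c)
\end{align*}
for almost all $(a,a',b,b',c)$, and for all of them since $f$ is continuous. Divide all arguments by $n$, take $n$-th roots and let $n\to\infty$. Proposition~\ref{prop:limit} yields
\begin{align*}
G(a,b,c)\,G(a',b',c)=G(a,b',c)\,G(a',b,c).
\end{align*}
As all coordinates of $a'$, $b'$ and $c$ tend to infinity, this becomes
\[
\PP(X_A\le a,\ X_B\le b)=\PP(X_A\le a)\,\PP(X_B\le b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:several}]
We may assume $k\ge2$. For each $j$, Theorem~\ref{thm:main} applies to $A=A_j$ and $B=\bigcup_{i\ne j}A_i$. So each $X_{A_j}$ is independent of the other subvectors taken together. Splitting them off one at a time factorizes the joint law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Suppose that $X_A\ci X_B\mid X_C$, where again we may assume that $C=I\setminus(A\cup B)$ is non-empty. We use the law of $mX$ in place of Lebesgue measure. For non-empty $N\subset I$, let $G^N$ be the distribution function of $X_N$ and $P_n^N$ the law of $nX_N$. Let $n>m$. By \eqref{eq:maxstable}, Lemma~\ref{lem:union} and the Radon--Nikodym theorem, $P_n^N$ has a density $r_n^N$ with respect to $P_m^N$, which we can choose so that
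\begin{align*}
(G^N)^{n-m}\le r_n^N\le n^m(G^N)^{n-m}\qquad\text{everywhere on }(0,\infty)^N .
\end{align*}
In particular, $r_n^N$ is positive and $(r_n^N)^{1/n}\to G^N$ pointwise.

Let $K_n(c,\cdot)$ and $L_n(c,\cdot)$ be regular conditional laws of $nX_A$ and $nX_B$ given $nX_C=c$. Scaling preserves conditional independence, so for every $n\ge1$
\begin{align}\label{eq:kernels}
P_n^I(\D a,\D b,\D c)=K_n(c,\D a)\,L_n(c,\D b)\,P_n^C(\D c).
\end{align}
For $n>m$ and $P_n^C$-almost all $c$, we have
\begin{align*}
K_n(c,\D a)&=\frac{r_n^{A\cup C}(a,c)}{r_n^C(c)}\,K_m(c,\D a),\\
L_n(c,\D b)&=\frac{r_n^{B\cup C}(b,c)}{r_n^C(c)}\,L_m(c,\D b),
\end{align*}
because multiplying the right-hand sides by $P_n^C(\D c)=r_n^C(c)P_m^C(\D c)$ gives $P_n^{A\cup C}$ and $P_n^{B\cup C}$, respectively. Insert these expressions into \eqref{eq:kernels} and compare with \eqref{eq:kernels} for the index $m$. This shows that
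\begin{align*}
r_n^I\,r_n^C=r_n^{A\cup C}\,r_n^{B\cup C}\qquad P_m^I\text{-almost everywhere},
\end{align*}
and one null set serves for all $n>m$. Taking $n$-th roots and limits, we find
\begin{align*}
G(a,b,c)\,G^C(c)=G^{A\cup C}(a,c)\,G^{B\cup C}(b,c)
\end{align*}
for $P_m^I$-almost all $(a,b,c)$. Both sides are continuous and $P_m^I$ has full support, so the identity holds on all of $(0,\infty)^I$. Letting all coordinates of $c$ tend to infinity gives $X_A\ci X_B$. The statement for several subvectors follows as in the proof of Corollary~\ref{cor:several}.
\end{proof}

\end{document}
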